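# Universal Boundary-Following Rules for Obstacle Avoidance in an $n$-dimensional Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plane, a vehicle that keeps an obstacle on its left visits the whole boundary, whatever its shape. For a single-integrator vehicle in $\mathbb R^n$, $n\ge3$, we determine how many such rules are needed, a rule being a smooth tangential velocity that depends on the unit normal alone. We construct two rules such that switching between them connects any two points of every compact connected smooth hypersurface. Three polynomial rules do the same, whereas for odd $n$ two real-analytic rules never do. Together with a motion-to-goal mode, the two rules give a three-mode hybrid feedback that safely and globally stabilizes a reference position among finitely many disjoint obstacles bounded by such hypersurfaces. The switching logic depends on the obstacles, but the avoidance laws do not. No single rule has this property.

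## I. Introduction

Bug algorithms [1] steer a planar robot by alternating motion to the goal with boundary following. They rely on the left-hand rule: the velocity obtained by rotating the outward normal through a right angle carries the robot around any closed curve. This one law serves for all obstacles and all goals.

Berkane, Bisoffi and Dimarogonas [2] brought this architecture to $\mathbb R^n$ with a hybrid controller that has one stabilization mode and two avoidance modes. For a spherical obstacle with center $c$ and unit normal $\nu$, their avoidance laws can be written as $k_m(I_n-\nu\nu^\top)(p_m-c)$. Like the left-hand rule, these laws depend on the state only through $\nu$. However, the vectors $p_m-c$ are selected from the obstacle and the goal, as they are in the extension to ellipsoids [3]. The sensor-based controller of [4] handles convex obstacles by choosing, at each encounter, one of a continuum of planes of motion. A fixed circulation $\Omega\nu$, with $\Omega$ skew-symmetric, is used in [5] to mitigate spurious equilibria. In $\mathbb R^3$, [6] scans a surface by circling it with a drift.

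In this work we ask whether finitely many laws of the form $v(\nu)$, fixed once and for all, can replace the left-hand rule in $\mathbb R^n$, and how many are needed. One might expect the number to grow with $n$. On a flat part of a boundary each law is a constant vector, and laws of the type used in [2] must number at least $n+1$ even to connect all points of a sphere (Section VI).

We show that for compact obstacles with smooth connected boundary the answer is two, for every $n\ge3$. The answer depends on regularity: for real-analytic laws it is at most three, and exactly three when $n$ is odd. It follows that three modes, as in [2], suffice for all such obstacles with the avoidance laws fixed in advance, and that two modes do not. Unlike [4], our switching logic is computed from a map of the obstacles.

The closest controllability result is that of Levitt and Sussmann [7], who construct a controllable pair of vector fields on any connected manifold. Their pair is designed for the manifold, whereas ours is chosen before the hypersurface. A theorem of Jöricke (see [8]) does apply to all compact connected hypersurfaces of $\mathbb C^k$, $k\ge2$, but it connects points using all $2k-2$ complex tangential directions, with both signs.

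Section II fixes the notation and Section III states the problem. The rules and the controller are given in Section IV and analyzed in Section V. Section VI contains examples, and the appendix contains the proofs of the lemmas.

## II. Preliminaries

Throughout, $n\ge3$ and smooth means $C^\infty$. Let $e_1,\dots,e_n$ be the standard basis, $E:=\operatorname{span}(e_3,\dots,e_n)$, and $P$ the orthogonal projection onto $E$. For $w\in\mathbb S^{n-1}$, $a\in E$ and $i\in\{1,2\}$, define
$$\pi^\perp(w):=I_n-ww^\top,\qquad q_i(w,a):=w_ia-(w^\top a)e_i,\qquad r(w):=1-w_1^2 .$$
Then $w^\top q_i(w,a)=0$ and $Pq_i(w,a)=w_ia$.

A set of vectors *positively spans* $E$ if every nonzero $\eta\in E$ has a positive inner product with one of them. We use the curve
$$b(\theta):=\frac1n\sum_{j=1}^{n-2}\cos(j\theta)\,e_{j+2},\qquad \|b(\theta)\|<1. \tag{1}$$
For nonzero $\eta\in E$, the function $\eta^\top b$ is not identically zero and has zero mean on $(0,\pi)$ and on $(\pi,2\pi)$. Hence the values of $b$ on either interval positively span $E$.

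A *wall* is a compact connected smooth embedded hypersurface $\Sigma\subset\mathbb R^n$ without boundary. The compact region it encloses is an *obstacle*, and $\nu$ denotes its outward unit normal. Our counterexamples use the following geometric fact.

**Lemma 1.** Let $x(s)$ be a smooth embedded compact arc or loop, and let $w(s)$ be a smooth unit vector orthogonal to $x'(s)$. Every neighborhood of the curve contains an obstacle whose wall passes through the curve with $\nu(x(s))=w(s)$. For an arc, the obstacle can be chosen diffeomorphic to a ball.

Hybrid systems, their solutions and the hybrid basic conditions are understood as in [9].

## III. Problem Formulation

The vehicle has dynamics $\dot x=u$ in $\mathbb R^n$. A *rule* is a smooth map $v:\mathbb S^{n-1}\to\mathbb R^n$ with $w^\top v(w)=0$. On every wall it induces the tangent vector field
$$v[x]:=v(\nu(x)).$$
A family of rules is *universal* if, on every wall, any point can be steered to any other by a finite concatenation of forward trajectories of these fields. Our first problem is to find the smallest universal families.

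The second problem is navigation to a reference position, which we place at the origin. Rules are unaffected by this translation.

**Assumption 1.** The obstacles $\mathcal O_1,\dots,\mathcal O_I$ are pairwise disjoint and do not contain the origin.

Let $\mathcal X$ be the closure of their complement and $d$ the distance to their union. Near the walls we extend $\nu$ as $\nabla d$. A hybrid controller is *built on* the rules $v_1,\dots,v_k$ if it has a mode $m\in\{0,\dots,k\}$, its jumps change only $m$, and
$$u=\kappa(x,m):=\begin{cases}-k_0x,& m=0,\\ v_m(\nu(x)),& m\ge1,\end{cases} \tag{2}$$
with $k_0>0$. The modes $m\ge1$ keep $d$ constant. The flow set, jump set and jump map may depend on the obstacles. Following [2], the objectives are:

- (O1) all maximal solutions starting in $\mathcal X\times\{0,\dots,k\}$ remain there and are complete in ordinary time;
- (O2) the set $\mathcal A:=\{0\}\times\{0\}$ is globally asymptotically stable;
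- (O3) for a prescribed $\epsilon'>0$, solutions flow only with $u=-k_0x$ where $d>\epsilon'$.

## IV. Proposed Rules and Hybrid Control Algorithm

### A. The rules

Both of our families contain the left-hand rule of the first coordinate plane,
$$\ell(w):=w_1e_2-w_2e_1 . \tag{3}$$
It moves the vehicle along the planar sections $Px=\text{const}$ of the wall. The other rules use the current normal to select a direction in which to change the section.

The polynomial family consists of $\ell$ and
$$v_-(w):=-\pi^\perp(w)e_1,\qquad v_+(w):=\pi^\perp(w)e_1+r\,q_1\big(w,b(2\arccos w_1)\big). \tag{4}$$
The rule $v_+$ is polynomial because $\cos(2j\arccos w_1)$ is a Chebyshev polynomial in $w_1$.

To replace $v_\pm$ by one rule, we split the sphere of normals along a rough set. For $j=1,\dots,n$, let $\alpha_j:=j/(n+1)$ and
$$f_j(s):=\frac{1-2^{-\alpha_j}}{8n}\sum_{i\ge0}2^{-\alpha_ji}\cos(2^i\pi s),\qquad H(w):=w_2^2+\sum_{j=1}^nf_j(w_j).$$
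Partition $\mathbb S^{n-1}$ into
$$U:=\{H>3/4\},\qquad \Gamma:=\{H=3/4\},\qquad V:=\{H<3/4\}.$$
Since $|H-w_2^2|\le1/8$, we have
$$\pm e_2\in U,\qquad w_2^2\ge5/8\ \text{ on } U\cup\Gamma. \tag{5}$$

Choose a smooth function $\mu\ge0$ on $\mathbb S^{n-1}$ whose zero set is $\Gamma$; every closed set admits one. Choose a smooth $\beta:\mathbb R\to[0,1]$ with $\beta(r)=1$ for $r\le1/2$ and $\beta(r)=0$ for $r\ge3/4$. The second rule is
$$g(w):=-w_2\ell(w)+\begin{cases}
e^{-1/\mu}\,q_2\big(w,b(1/\mu)\big),& w\in U,\\[2pt]
0,& w\in\Gamma\cup\{\pm e_1\},\\[2pt]
e^{-1/\mu-1/r}\Big(\pi^\perp(w)e_1+\beta(r)\,r\,q_1\big(w,b(1/r)\big)\Big),& w\in V\setminus\{\pm e_1\}.
\end{cases} \tag{6}$$

**Lemma 2.** The map $g$ is a rule, and every $C^1$ curve in $\Gamma$ is constant. Moreover, for $w\ne\pm e_1$,
$$e_1^\top g(w)>0,\qquad e_1^\top v_+(w)>0,\qquad e_1^\top v_-(w)<0. \tag{7}$$

### B. Flow and jump sets

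Let $v_1,\dots,v_k$ be any universal family, and let Assumption 1 hold. Write $d_i$ for the distance to $\mathcal O_i$, and $\varrho_i:=d_i(0)$. Choose $\delta\in(0,\epsilon')$ smaller than every $\varrho_i$, than half the distance between any two obstacles, and than the normal injectivity radius of every wall. The layer
$$\mathcal N:=\{x\in\mathcal X:d(x)\le\delta\}$$
is then a disjoint union of the parallel walls $\{x\in\mathcal X:d_i(x)=\text{const}\}$, whose outward normal is $\nu$.

On the part of $\mathcal N$ around $\mathcal O_i$, define
$$h(x):=\|x\|+d_i(x)-\varrho_i\ge0 .$$
This function vanishes exactly on the shortest segments from the origin to $\mathcal O_i$. These segments meet every parallel wall, and $\nu=-x/\|x\|$ on them. By compactness, we can fix $h_0\in(0,\delta)$ such that
$$x\in\mathcal N,\ h(x)\le h_0\ \Longrightarrow\ x^\top\nu(x)<0. \tag{8}$$

A *plan* applies rules $m_0,\dots,m_p$ for times $t_0,\dots,t_p\ge0$. Its *length* is $p+\sum t_j$. By universality, continuity of flows and compactness, there is $T>0$ such that every $x\in\mathcal N$ is steered into $\{h<h_0/4\}$ by a plan of length at most $T$, with any prescribed $m_0$. For $x\in\mathcal N$ and $m\ge1$, set
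$$W_m(x):=\inf_{\text{plans with }m_0=m}\Big\{\text{length}+\frac{8T}{h_0}\max\big(h(x_{\rm end})-h_0/4,\,0\big)\Big\}, \tag{9}$$
where $x_{\rm end}$ is the endpoint of the plan started at $x$. These are value functions of an optimal switching problem [10]. We compare them with a hysteresis gap, as in synergistic feedback [11].

The flow and jump sets are, for $m\ge1$,
$$\begin{aligned}
\mathcal F_0&:=\{x\in\mathcal X:d\ge\delta/2\}\cup\{x\in\mathcal N:h\le h_0\},\\
\mathcal J_0&:=\{x\in\mathcal N:d\le\delta/2,\ h\ge h_0\},\\
\mathcal F_m&:=\{x\in\mathcal N:h\ge h_0/2,\ W_m\le\textstyle\min_jW_j+1/2\},\\
\mathcal J_m&:=\{x\in\mathcal X:\mathbf M(x,m)\ne\emptyset\}.
\end{aligned} \tag{10}$$
The jump map is $m^+\in\mathbf M(x,m)$, where $\mathbf M(x,0):=\{1\}$ and, for $m\ge1$:

- $0\in\mathbf M(x,m)$ if and only if $d(x)\ge\delta$, or $x\in\mathcal N$ and $h(x)\le h_0/2$;
- $j\in\mathbf M(x,m)$, for $j\ge1$, if and only if $x\in\mathcal N$ and $W_j(x)\le W_m(x)-1/2$.

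An *episode* is a maximal portion of a solution during which $m\ge1$.

**Lemma 3.** The system (2), (10) satisfies the hybrid basic conditions. Each episode lasts at most $T$ units of time and contains at most $2T$ jumps between avoidance modes.

## V. Main Results

**Theorem 1.** Let $n\ge3$. Then:

- i) the pair $\{\ell,g\}$ is universal, and no single rule is universal;
- ii) the polynomial family $\{\ell,v_+,v_-\}$ is universal;
- iii) if $n$ is odd, no pair of real-analytic rules is universal. For each such pair, some wall diffeomorphic to a sphere contains a point or a compact arc that is forward invariant under both rules.

**Theorem 2.** Let $n\ge3$. Then:

- i) under Assumption 1, the controller (2), (10) built on any universal family achieves (O1)–(O3). With the rules $\ell$ and $g$, it has three modes;
- ii) for every rule $v$, there is an obstacle satisfying Assumption 1 for which no controller built on $v$ alone achieves (O1) and (O2).

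For even $n$, we do not know whether two real-analytic rules can be universal.

### A. Proof of Theorem 1

Fix a wall $\Sigma$ and a finite family $\mathcal V$ of rules containing $\ell$. Let $\varphi_t$ be the flow of $\ell[\cdot]$. Interiors and boundaries are taken in $\Sigma$. A *pole* is a point where $\nu=\pm e_1$.

A *trapping region* is a nonempty set $K\subsetneq\Sigma$ that is the closure of its interior, is forward invariant under all rules, and satisfies $\varphi_t(K)=K$ for all $t\in\mathbb R$. Put
$$K_1:=K,\qquad K_{-1}:=\Sigma\setminus K^\circ .$$
Since flows are homeomorphisms, $K^\circ$ is forward invariant and $K_{-1}$ is backward invariant. Their common boundary $\partial K$ is $\varphi_t$-invariant, and it is nonempty because $\Sigma$ is connected.

**Lemma 4.** The family $\mathcal V$ is universal if the following hold on every wall:

- (a) some $v\in\mathcal V$ satisfies $e_1^\top v(w)>0$ for all $w\ne\pm e_1$;
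- (b) for every pole $z$, the vectors $Pv[\varphi_tz]$ with $v\in\mathcal V$ and $t\ge0$ span $E$, and so do those with $t\le0$;
- (c) there is no trapping region.

The next lemma says that $\varphi_t$ transports the normals of a trapping region in a way that does not involve the curvature of the wall.

**Lemma 5.** Let $K$ be a trapping region and $\sigma\in\{-1,1\}$.

- i) If a smooth function $f$ has a local maximum on $K_\sigma$ at $z$, then $df(z)\ell[z]=0$ and $\sigma\,df(z)v[z]\le0$ for all $v\in\mathcal V$. If also $\ell[z]\ne0$, then $df(z)=\eta^\top$ on $T_z\Sigma$ for a unique $\eta\in E$, and
$$\sigma\,\eta^\top v[\varphi_tz]\le0\qquad\text{for all }t\in\mathbb R,\ v\in\mathcal V. \tag{11}$$
- ii) If $\ell[z]\ne0$ and the vectors $Pv[\varphi_tz]$, with $v\in\mathcal V$ and $t\in\mathbb R$, positively span $E$, then $z\notin\partial K$.

Along trajectories of $\ell$ we have
$$\dot x_1=-\nu_1\cdot 0-\nu_2=-\nu_2,\qquad \dot x_2=\nu_1 . \tag{12}$$
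Since $\Sigma$ is bounded, neither $\nu_1$ nor $\nu_2$ can stay bounded away from zero along a forward or backward half-orbit.

**Item i).** A single orbit has measure zero in $\Sigma$, so one rule is not universal. For $\mathcal V=\{\ell,g\}$, condition (a) follows from (7).

*Condition (b).* Let $z$ be a pole and put $w(t):=\nu(\varphi_tz)$. By (12), in either time direction there is a compact interval with endpoint $0$ on which $r(w(t))$ has range exactly $[0,1/2]$. On this interval, $w\in V$ by (5), $\beta=1$, and $w_1\ne0$.

Suppose that a nonzero $\eta\in E$ annihilates $g(w(t))$ throughout the interval. Then (6) gives
$$\eta^\top w(t)=r\,\eta^\top b(1/r)\qquad\text{whenever } r=r(w(t))>0 .$$
Choose $\theta_\pm\in(0,\pi)$ and $c>0$ with $\pm\eta^\top b(\theta_\pm)\ge c$. The first times at which $r$ takes the values $1/(\theta_\pm+2\pi i)$, $i\ge1$, are ordered monotonically with these values. The total variation of $\eta^\top w$ on the interval is therefore at least
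$$\sum_{i\ge1}\frac{2c}{\pi+2\pi i}=\infty .$$
This contradicts the smoothness of $w$, so (b) holds.

*Condition (c).* Suppose that $K$ is a trapping region. We reach a contradiction in three steps.

*Step 1: no point of $\partial K$ has its normal in $U$.* Let $\nu(z)\in U$. By (5) and (12), the normal $w(t)=\nu(\varphi_tz)$ leaves $U$ at a finite positive time, necessarily through $\Gamma$. Until then, $w_2$ has constant sign and
$$Pg(w)=e^{-1/\mu}w_2\,b(1/\mu),$$
while $1/\mu$ tends to infinity. These vectors positively span $E$. By Lemma 5 ii), $z\notin\partial K$.

*Step 2: a local maximum in a tilted direction.* Let $M$ be the maximum of $x_2$ on $\partial K$, and let $Y$ be the set of maximizers. Since $\partial K$ is $\varphi_t$-invariant, (12) gives $\nu_1=0$ on $Y$. Step 1 and (5) exclude $\nu=\pm e_2$. Hence $P\nu\ne0$ on $Y$.

Each $y\in Y$ thus has an open chart neighborhood $N_y$ on which $x_2$ is a coordinate, $|\nu_1|<1/2$ and $P\nu\ne0$. We choose it so that $N_y\cap\{x_2>M\}$ is connected. This set misses $\partial K$, so it is disjoint from $K_{\sigma(y)}$ for exactly one sign $\sigma(y)$. For $y'\in Y\cap N_y$, the corresponding sets intersect, so $\sigma(y')=\sigma(y)$.

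Fix a sign $\sigma$ that occurs, and let $Y_\sigma$ be the compact set of points of $Y$ with that sign. Take a compact neighborhood $N$ of $Y_\sigma$ contained in $\bigcup_{y\in Y_\sigma}N_y$. Then $x_2\le M$ on $K_\sigma\cap N$. A point where equality holds is a limit of points outside $K_\sigma$. It therefore belongs to $\partial K$, and hence to $Y_\sigma$. Consequently $x_2<M$ on the compact set $K_\sigma\cap\partial N$.

It follows that, for small $\varepsilon>0$ and
$$\xi:=e_2+\sigma\varepsilon e_1,$$
the function $f(x):=\xi^\top x$ attains its maximum over $K_\sigma\cap N$ at an interior point $z$ of $N$.

*Step 3: the normal is confined to $\Gamma$.* Put $\bar w:=\nu(z)$. Lemma 5 i) gives $\xi^\top\ell(\bar w)=0$, that is,
$$\bar w=\bar w_2\,\xi+P\bar w. \tag{13}$$
If $\bar w_2=0$, then $\bar w\in E$, and (6) shows that $g(\bar w)$ is a positive multiple of $e_1$. Then $\sigma\xi^\top g(\bar w)>0$, contrary to Lemma 5 i).

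Hence $\bar w_2\ne0$ and $\ell[z]\ne0$. By (13), the vector in Lemma 5 i) is
$$\eta=-P\bar w/\bar w_2\ne0 .$$
In particular $df(z)\ne0$, so $z\in\partial K$. By Step 1, the curve $w(t):=\nu(\varphi_tz)$ never enters $U$.

For $w\in V$ near $\bar w$ we have $\beta(r(w))=0$, and therefore
$$\sigma\,\eta^\top g(w)=e^{-1/\mu-1/r}\;\frac{\sigma w_1}{\bar w_2}\;(P\bar w)^\top Pw .$$
At $w=\bar w$, the last two factors equal $\varepsilon$ and $\|P\bar w\|^2$. The expression is thus positive for all $w\in V$ sufficiently near $\bar w$. By (11), the curve $w(t)$ avoids these points as well.

So $w(t)\in\Gamma$ whenever $w(t)$ is near $\bar w$. By Lemma 2, the closed set $\{t:w(t)=\bar w\}$ is also open, and hence equals $\mathbb R$. Then $\varphi_tz=z+t\,\ell(\bar w)$ is unbounded, a contradiction. This proves (c), and item i) follows from Lemma 4.

**Item ii).** Condition (a) again follows from (7). Along either half-orbit of $\ell$ from a pole, $w_1$ takes all values in $(0,1)$ or all values in $(-1,0)$, by (12). Since
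$$P(v_++v_-)(w)=(1-w_1^2)\,w_1\,b(2\arccos w_1),$$
the vectors $Pv_\pm$ along the half-orbit positively span $E$. This gives (b). By Lemma 5 ii), it also shows that the boundary of a trapping region $K$ contains no pole.

Let $z$ maximize $x_1$ on $\partial K$. As $z$ is not a pole, it has a chart neighborhood whose part $N^+$ in $\{x_1>z_1\}$ is connected. This part misses $\partial K$. By (7), the forward trajectory of $v_+$ from $z\in K$ enters $N^+$, so $N^+\subset K^\circ$. By (7) again, $z$ is reached from $N^+$ along $v_-$. Hence $z\in K^\circ$, a contradiction. This proves (c).

**Item iii).** Let $v_1,v_2$ be real-analytic rules. If they have a common zero, it is a common equilibrium on the unit sphere. Suppose they have none, and consider
$$Z:=\{(w,\lambda)\in\mathbb S^{n-1}\times[0,1]:(1-\lambda)v_1(w)+\lambda v_2(w)=0\}.$$

Some component of $Z$ meets both $\lambda=0$ and $\lambda=1$, by the Leray–Schauder continuation argument. Indeed, otherwise $Z$ splits into two disjoint compact sets, the first containing all zeros with $\lambda=0$ and none with $\lambda=1$. The total index of the zeros in the first set is independent of $\lambda$. It equals $\chi(\mathbb S^{n-1})=2$ at $\lambda=0$ and $0$ at $\lambda=1$, which is impossible.

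The set $Z$ is compact and semianalytic. It is therefore the image of a compact real-analytic manifold under an analytic map [12, Thm. 0.1], and any two points of one component are joined by a piecewise smooth path in $Z$. By stopping to infinite order at the corners, we obtain a smooth path $(w(s),\lambda(s))$ in $Z$, $s\in[0,1]$, with $\lambda(0)=0$ and $\lambda(1)=1$.

Put $\gamma(s):=v_2(w(s))-v_1(w(s))$. Then
$$v_1(w(s))=-\lambda(s)\gamma(s),\qquad v_2(w(s))=(1-\lambda(s))\gamma(s). \tag{14}$$
Thus $\gamma$ never vanishes, and it is orthogonal to $w$. For $A>0$, define
$$x(s):=\int_0^se^{A\tau}\gamma(\tau)\,d\tau .$$

This arc is embedded when $A$ is large. To see this, choose $c,a>0$ such that $\gamma(s)^\top\gamma(\tau)\ge c$ for $|s-\tau|\le a$, and let $C:=\max\|\gamma\|^2$. For $s'<s$, the quantity $\gamma(s)^\top(x(s)-x(s'))$ is positive if $s-s'\le a$. Otherwise it is at least
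$$A^{-1}e^{As}\big(c(1-e^{-Aa})-Ce^{-Aa}\big),$$
which is positive for large $A$.

Apply Lemma 1 to $x(s)$ and $w(s)$. On the resulting wall, (14) shows that both rules are tangent to the arc, with dynamics
$$\dot s=-\lambda(s)e^{-As}\qquad\text{and}\qquad \dot s=(1-\lambda(s))e^{-As}.$$
Both right-hand sides are nonnegative at $s=0$ and nonpositive at $s=1$. The arc is therefore forward invariant under both rules. $\square$

### B. Proof of Theorem 2

**Item i).** We have $\mathcal F_m\cup\mathcal J_m=\mathcal X$ for every $m$. Flow is possible from each point of $\mathcal F_m\setminus\mathcal J_m$. For $m\ge1$, this holds because the rules preserve $d$ and the other constraints are strict. For $m=0$, it holds because (8) makes $-k_0x$ point outward wherever $\mathcal F_0$ meets an obstacle. Solutions are bounded, since $\mathcal N$ is compact and $\|x\|$ does not increase in mode $0$. By Lemma 3 and [9, Prop. 6.10], maximal solutions are complete, and they remain in $\mathcal X$.

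Consider an episode that begins with a jump from mode $0$ near $\mathcal O_i$. During the episode $d\le\delta/2$. By Lemma 3, it therefore ends at a point $x$ with
$$\|x\|+d_i(x)\le\varrho_i+h_0/2 .$$
The left-hand side does not increase in mode $0$, because $d_i$ is $1$-Lipschitz. Hence the next episode, if there is one, begins at a point $x'$ within $\delta/2$ of a different obstacle $\mathcal O_j$. The separation of the obstacles gives $\|x\|-\|x'\|=\|x-x'\|>\delta$. Thus
$$\varrho_j\le\|x'\|+\delta/2<\varrho_i+h_0/2-\delta/2<\varrho_i .$$

Apart from a possible initial episode, each obstacle is therefore followed at most once. By Lemma 3, the number of jumps is finite, so every maximal solution eventually flows forever in mode $0$. This proves (O1) and global attractivity. On a small ball around the origin, mode $0$ cannot jump and $\|x\|$ does not increase, which gives stability. Finally, (O3) holds because $\mathcal F_m\subset\mathcal N$ for $m\ge1$ and $\delta<\epsilon'$.

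**Item ii).** It suffices to find an obstacle, not containing the origin, whose wall has a nonempty compact $v$-invariant set on which $x^\top\nu>0$. From this set, any flow in mode $0$ immediately enters the obstacle. A solution that remains in $\mathcal X$ therefore never leaves the set.

Suppose first that $\dot w=v(w)$ has a nonempty closed invariant set $Q\ne\mathbb S^{n-1}$. Choose $w_*\notin Q$, and take the unit ball centered at $-(1+\varepsilon)w_*$. At the boundary point with normal $w\in Q$, we have
$$x^\top\nu=1-(1+\varepsilon)w_*^\top w .$$
For small $\varepsilon>0$, this is positive on all of $Q$.

Otherwise, every forward orbit is dense, so there are no equilibria or periodic orbits. The map $v/\|v\|$ is homotopic to the identity and hence onto. By Sard's theorem, it is a local diffeomorphism at some $w_*$. Let $\iota$ be its local inverse, and let $w(t)$ be the orbit from $w_*$. Fix $\tau>0$ such that $w([0,\tau])$ lies in the open range of $\iota$.

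There are arbitrarily large $S$ for which $w(S+\cdot)$ is arbitrarily $C^1$-close to $w$ on $[0,\tau]$. Let $\zeta$ be smooth, equal to $1$ on $[0,\tau/3]$ and to $0$ on $[2\tau/3,\infty)$. Then
$$x(t):=w(t)+\zeta(t)\big(w(S+t)-w(t)\big),\qquad t\in[0,S],$$
is a smooth immersed loop. Outside $(\tau/3,2\tau/3)$, it is an injective orbit segment. Since $n\ge3$, a $C^1$-small general-position perturbation supported in $(0,\tau)$ makes the loop embedded.

Assign to it the normal $\iota(x'/\|x'\|)$ on $[0,\tau]$, and $w(t)$ elsewhere. This normal is smooth along the loop and close to $x(t)$, and $v$ maps it to a positive multiple of $x'(t)$. Lemma 1 gives an obstacle that misses the origin and on whose wall the loop is a periodic orbit with $x^\top\nu>0$. $\square$

**Remark.** A map is not needed to explore a wall. Suppose the rules of a finite universal family are drawn independently and uniformly, and are held for independent exponential times of mean one. A plan that reaches an open set still does so after small changes of its durations and initial point. By compactness, each nonempty open set is reached within a fixed number of steps, with probability bounded below uniformly in the initial point. The trajectory is therefore almost surely dense in the wall.

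## VI. Examples

*Projection rules.* The avoidance laws of [2] have the form $\pi^\perp(w)a_j$, with constant vectors $a_j$. Given at most $n$ such vectors, there is $\eta\ne0$ with $\eta^\top a_j\le0$ for all $j$. On the unit sphere,
$$\tfrac{d}{dt}\,\eta^\top w=\eta^\top a_j-(a_j^\top w)\,\eta^\top w ,$$
so the hemisphere $\{\eta^\top w\le0\}$ is forward invariant. A universal family of this type thus has at least $n+1$ members.

*Two left-hand rules in $\mathbb R^3$.* A natural candidate is the pair formed by $\ell$ and $w_1e_3-w_3e_1$. Consider the segment $x(s)=se_1$, $s\in[0,\pi]$, with normal
$$w(s)=\big(0,\,-\cos(s+\pi/4),\,-\sin(s+\pi/4)\big),$$
as on the axis of a helicoid. On the wall given by Lemma 1, the two rules induce $\dot s=\cos(s+\pi/4)$ and $\dot s=\sin(s+\pi/4)$. Both point inward at both ends, so no switching signal leaves the segment. Theorem 1 iii) shows that every analytic pair in $\mathbb R^3$ has a similar trap.

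*The polynomial family in $\mathbb R^3$.* By Theorem 1 ii), the three rules
$$w_1e_2-w_2e_1,\qquad w_1w-e_1,\qquad e_1-w_1w+\tfrac13(1-w_1^2)(2w_1^2-1)(w_1e_3-w_3e_1)$$
connect any two points of every wall in $\mathbb R^3$, of any genus and however knotted.

## Appendix

### 1) Proof of Lemma 1

For an arc, first extend $x$ and $w$ slightly beyond both ends. Identify a tubular neighborhood of the curve with a disc bundle in its normal bundle. For small $\rho>0$, take in the fiber over $s$ the ball of radius $\rho$ centered at $-\rho w(s)$. The boundary of the resulting tube contains the curve. Its tangent space at $x(s)$ is spanned by $x'(s)$ and the fiber directions orthogonal to $w(s)$, so its outward normal is $w(s)$.

For a loop, this boundary is connected because $n\ge3$. For an arc, trivialize the normal bundle with $w$ as the first frame vector. The tube becomes a round cylinder, which we close with smooth convex caps over the added end pieces.

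### 2) Proof of Lemma 2

Each term of (6) is orthogonal to $w$. Near $\Gamma$, the function $r$ is bounded away from zero by (5). There, every derivative of the piecewise term is bounded by $e^{-1/\mu}$ times a polynomial in $1/\mu$. Since $\mu$ is Lipschitz and vanishes on $\Gamma$, this term extends smoothly by zero. The same argument, with $r$ in place of $\mu$, applies at $\pm e_1\in V$.

On $U\cup\Gamma$, we have $e_1^\top g=w_2^2>0$. On $V\setminus\{\pm e_1\}$,
$$e_1^\top g=w_2^2+e^{-1/\mu-1/r}\,r\,(1-\beta\,w^\top b)>0 .$$
Also $e_1^\top v_+=r(1-w^\top b)$ and $e_1^\top v_-=-r$. This proves (7).

By Hardy's theorem on Weierstrass functions [13], $f_j$ is Hölder continuous with exponent $\alpha_j$, and at no point $s$ does it satisfy $f_j(s+t)-f_j(s)=o(|t|^{\alpha_j})$. Suppose that $\Gamma$ contains a nonconstant $C^1$ curve. Let $j$ be the smallest index for which $w_j$ is nonconstant along it. On a compact interval where $\dot w_j\ne0$, use $s=w_j$ as the parameter. Then
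$$f_j(s)=\text{const}-w_2(s)^2-\sum_{i>j}f_i(w_i(s)).$$
The right-hand side is Hölder continuous with exponent $(j+1)/(n+1)>\alpha_j$, a contradiction.

### 3) Proof of Lemma 3

We have $0\le W_m\le T$. The infimum in (9) can therefore be restricted to the compact set of plans of length at most $T$. Hence it is attained, and $W_m$ is continuous. The sets (10) and the graph of $\mathbf M$ are then closed, and $\kappa$ is continuous on the flow set. This gives the hybrid basic conditions.

Let $x\in\mathcal F_m$ with $m\ge1$, and take an optimal plan. Suppose that $t_0=0$. If $p=0$, then $W_m(x)\ge2T$. If $p\ge1$, then $W_m(x)\ge1+W_{m_1}(x)$. Both are impossible, so $t_0>0$.

Following $v_m$ for a time $t\le t_0$ thus decreases $W_m$ by at least $t$. By continuity, $W_m$ decreases at least at unit rate along any flow in $\mathcal F_m$. The active value also decreases by at least $1/2$ at each jump between avoidance modes. Since it lies in $[0,T]$, both bounds follow.

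### 4) Proof of Lemma 4

We combine accessibility with recurrence, in the manner of Lobry [14]. Note that $P\circ\varphi_t=P$. Moreover, $P$ maps $T_x\Sigma$ onto $E$ exactly when $\ell[x]\ne0$, and its kernel in $T_x\Sigma$ is then $\mathbb R\,\ell[x]$. Let $R^+(x)$ be the set of points reachable from $x$, and $R^-(x)$ the set of points from which $x$ is reachable.

*Both sets have interior points.* Let $z$ be a pole. By (b), there are times $0\le t_1\le\dots\le t_{n-2}$ and rules $u_1,\dots,u_{n-2}\in\mathcal V$ such that the vectors $Pu_j[\varphi_{t_j}y]$ form a basis of $E$ for $y=z$. The same holds for all $y$ near $z$, where also $\ell[y]\ne0$.

Starting from such a $y$, follow $\ell$ for a total time $t_{n-2}+s_0$, interrupting it at each $t_j$ to follow $u_j$ for a time $s_j$. Denote the endpoint by $\Phi(s)$. At $s=0$,
$$P\,\partial_{s_j}\Phi=Pu_j[\varphi_{t_j}y]\qquad (j\ge1),$$
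and $\partial_{s_0}\Phi$ is a nonzero vector in $\ker P$. Thus $\Phi$ is a local diffeomorphism. Its values at small positive $s$ form an open subset of $R^+(y)$.

Now follow the rule in (a) from an arbitrary $x$. The coordinate $x_1$ is nondecreasing and bounded, so the trajectory accumulates at a pole. Hence $R^+(x)$ has interior points. Reversing time gives the same conclusion for $R^-(x)$.

*The set $R^+(x)$ is dense.* Its interior $O$ is forward invariant, and so is $\overline O$. The regular fibers of $P|_\Sigma$ are unions of periodic orbits of $\varphi_t$. By Sard's theorem, they are dense in the set where $\ell[\cdot]\ne0$. All other points are equilibria. Hence periodic points and equilibria are dense in $O$, and their entire orbits lie in $O$.

It follows that $\varphi_t(\overline O)=\overline O$ for all $t\in\mathbb R$. By (c), $\overline O=\Sigma$. For any $x,y\in\Sigma$, the dense set $R^+(x)$ therefore meets the interior of $R^-(y)$, and $y\in R^+(x)$.

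### 5) Proof of Lemma 5

For i), the set $K_\sigma$ is invariant under $\ell$ in both time directions, and under every rule in the time direction $\sigma$. Differentiating $f$ along these trajectories gives the first two relations.

If $\ell[z]\ne0$, then $df(z)$ vanishes on the kernel of the surjection $P:T_z\Sigma\to E$, which determines $\eta$. The function $f\circ\varphi_{-t}$ has a local maximum on $K_\sigma$ at $\varphi_tz$. Since $P\circ\varphi_{-t}=P$, its differential there is again $\eta^\top$. This gives (11).

For ii), compactness of the unit sphere of $E$ shows that finitely many of the given vectors already positively span $E$. The hypotheses therefore hold at all points near $z$. Suppose that $z\in\partial K$. In a chart, choose $y\notin K$ close to $z$, and let $z'\in K$ be a point nearest to $y$. Then $z'$ is also close to $z$. The function $-\|\cdot-y\|^2$ has a local maximum on $K$ at $z'$, with nonzero differential. Hence (11) holds at $z'$ with $\sigma=1$ and $\eta\ne0$, contradicting positive spanning.
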